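\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\title{An Exact Jacobian SDP Relaxation of Polynomial Size\\
for Any Fixed Number of Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_{min}$ be the infimum of a quadratic function $f$ on
\[
S=\{x\in\re^n:\ g_1(x)\ge0,\ldots,g_m(x)\ge0\},
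\]
where the $g_j$ are quadratic. We construct a semidefinite program (SDP) of size $n^{O(m)}$ whose optimal value is $f_{min}$ for all real data. The set $S$ may be singular, unbounded or empty, and $f_{min}$ need not be attained. The SDP attains its own optimal value whenever that value is finite, so it gives a lossless S-procedure of polynomial size for every fixed $m$. It is a sum of squares relaxation of order $2m+3$ in $x$, modulo Jacobian minors, with coefficients in a ring of truncated power series in one extra variable. We also estimate the order of Nie's original Jacobian relaxation. Order $2m+2$ suffices for generic quadratic data. On compact nonsingular sets, however, the order needed can be linear in $n$ with six quadratic constraints, and exponential in $n$ with $n$ of them.
\end{abstract}

\section{Introduction}

This paper concerns the quadratically constrained quadratic program
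\begin{equation}\label{qcqp}
f_{min}:=\inf_{x\in\re^n}\ f(x)\quad\mbox{s.t.}\quad g_1(x)\ge0,\ldots,g_m(x)\ge0,
\end{equation}
where $f,g_1,\ldots,g_m$ are real polynomials of degree at most two. An equation can be entered as two inequalities. We write $S$ for the feasible set, and put $f_{min}=+\infty$ if $S=\emptyset$.

For $m=1$, the S-lemma says that under Slater's condition $f_{min}$ is the optimal value of one small SDP \cite{PT}. For $m\ge2$ this fails. The standard relaxation and its strengthenings are known to be exact under structural conditions on the data; see, for instance, \cite{BA,KKA,WK}. Yet the problem is tractable for every fixed $m$. Barvinok \cite{Bar} and Grigoriev and Pasechnik \cite{GP} decide the solvability of a fixed number of quadratic equations in polynomial time, and Bienstock \cite{Bie} derives an optimization algorithm. These methods come from real algebraic geometry and do not give a convex formulation. It is natural to ask whether \eqref{qcqp} has an exact SDP formulation of polynomial size for every fixed $m$, as it has for $m=1$.

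In such a formulation $f$ cannot enter only through the right hand side. Scheiderer \cite{Sch} showed that the cone of nonnegative ternary sextics is not a projected spectrahedron. By the Veronese embedding, the same is true of the cone of quadratics that are nonnegative on a suitable $S$. So the coefficient matrices of the SDP must depend on $f$.

The Jacobian relaxation of Nie \cite{Nie} is of this kind. It adds equations built from the minors of the Jacobian of the objective and the constraints, and then applies Lasserre's hierarchy \cite{Las}. Nie proved, for polynomials of any degree, that it is exact at some finite order if $S$ is nonsingular and $f_{min}$ is attained. He left three questions open: singular feasible sets, unattained infima, and an estimate for the order. Singular points were later treated in \cite{ABM,GWZ,Mai}. The general order bounds in \cite{Mai} rest on the effective Positivstellensatz \cite{LPR}, whose bound is a tower of exponentials. For generic unconstrained problems of fixed degree, Hua and Qu \cite{HQ} obtained an order linear in $n$. For finite varieties given by a graded basis, Baldi, Krick and Mourrain \cite{BKM} bounded the order by the regularity of the ideal. A relaxation of order $\ell$ has matrices of size $\binom{n+\ell}{n}$, so polynomial size requires an order independent of $n$. We know of no published relaxation of polynomial size that is exact for all instances of \eqref{qcqp} with a general fixed $m$.

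\bigskip\noindent{\bf Contributions}\,
We construct such a relaxation. The data are deformed by fixed diagonal quadratics, with a parameter $t$, into $\hat f,\hat g_j\in\re[x,t]$. Let $\psi_i$ be the Jacobian equations of the deformed problem. The relaxation maximizes $\gamma$ subject to
\[
t^{2c}(f-\gamma)\equiv\sum_j\sigma_j\hat g_j+\sum_i\phi_i\psi_i\pmod{t^{2c+4m+7}},
\]
where the $\sigma_j$ are sums of squares (SOS) and every term has degree at most $4m+6$ in $x$. For an explicit $c=n^{O(m)}$, we prove that this congruence is solvable if and only if $\gamma\le f_{min}$. There is no assumption on the data. The coefficients of the SDP are fixed polynomials in the input, so no case distinction or root finding is needed to write it down.

We also address the question about the order of the original relaxation. For generic quadratic data it is exact at order $2m+2$. This does not extend to all data. Even on compact sets satisfying the hypothesis of \cite{Nie}, it can need order $(n-5)/4$ with six constraints, and order $2^{(n-5)/2}$ with $n$ constraints.

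Several ingredients are known. Faug\`ere, Safey El Din and Spaenlehauer \cite{FSS,Spa} showed that the critical ideal of generic quadrics has regularity independent of $n$, and \cite{Spa} uses the Eagon--Northcott complex for this purpose. Our generic result is close to a combination of this fact with \cite{BKM,HQ}. Infinitesimal deformations are standard in real algebraic geometry \cite{BPR,GP}, and diagonal ones like ours appear in \cite{JPT}. We remove nilpotents with the truncated binomial series, as in \cite{Nie}. The main step here is a polynomial bound on the pole order of an SOS certificate over $\re((t))$. It allows one real SDP to carry out the limit $t\to0$ exactly.

Section~\ref{sec:con} gives the construction and states the theorems. Section~\ref{sec:proof} proves exactness and the generic order bound. Section~\ref{sec:var} contains variations. The examples in Section~\ref{sec:ex} prove the lower bounds. Section~\ref{sec:end} discusses what remains open, and an appendix collects the background results.

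\bigskip\noindent{\bf Notations}\,
We write $[k]=\{1,\ldots,k\}$, $\|x\|^2=x_1^2+\cdots+x_n^2$, and $\re[x]_{\le d}$ for the polynomials of degree at most $d$. A \emph{quadratic} is any $p\in\re[x]_{\le2}$, and $p^{hom}$ is its part of degree two, possibly zero. The degree in $x$ alone is $\deg_x$. The symbols $\re[[t]]$ and $\re((t))$ denote formal power series and formal Laurent series. The \emph{Macaulay matrix} of degree $e$ of a list of forms has as columns the coefficient vectors of their monomial multiples of degree $e$. It has full row rank exactly when their ideal contains all forms of degree $e$.

\section{Construction of the exact relaxation}\label{sec:con}

\subsection{The Jacobian equations as minors of one matrix}

For quadratics $f,p_1,\ldots,p_k$, consider the $(n+k)\times(k+1)$ matrix
\begin{equation}\label{B}
B(f;p_1,\ldots,p_k)=
\begin{bmatrix}
\nabla f&\nabla p_1\ \cdots\ \nabla p_k\\
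0&\diag(p_1,\ldots,p_k)
\end{bmatrix}.
\end{equation}
Its last $k$ columns form the matrix used in \cite{Nie19}. Each maximal minor of $B$ is, up to sign,
\begin{equation}\label{minor}
\prod_{j\notin J}p_j\cdot{\det}_I\big[\nabla f,\ \nabla p_j\ (j\in J)\big],
\qquad J\subseteq[k],\quad I\subseteq[n],\quad|I|=|J|+1,
\end{equation}
where $\det_I$ is the minor with rows $I$. These are the equations of \cite[Section~4.1]{Nie}. By the Fritz John conditions, $B$ has a nonzero kernel at every local minimizer of $f$ subject to constraints $p_j\ge0$ or $p_j=0$. Hence the minors vanish there, without any constraint qualification.

We assign degree one to the first $n$ rows of $B$ and degree two to the others. The matrix $B^{hom}$ is obtained by replacing each quadratic $p$ with $p^{hom}$. Its maximal minors are the parts of the minors of $B$ in their assigned degrees.

\subsection{The relaxation}

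Put
\begin{equation}\label{Ns}
N=2m+3,\qquad s=\binom{n+2N}{n},\qquad
q_j(x)=1+\sum_{i=1}^n(i+1)^jx_i^2\quad(j\ge0).
\end{equation}
Note that $7\le2N+1\le s\le(n+1)^{4m+6}$. With a new variable $t$, define
\begin{equation}\label{hat}
\begin{aligned}
\hat f&=f+t^{2s^2}q_{m+1},&\qquad \hat g_j&=g_j+t^{2s^2}q_j\quad(j\in[m]),\\
\hat g_0&=1,&\qquad \hat g_{m+1}&=1-t^2\|x\|^2.
\end{aligned}
\end{equation}
Let $\psi_1,\psi_2,\ldots\in\re[x,t]$ be the maximal minors of
\[
\hat B=B(\hat f;\hat g_1,\ldots,\hat g_{m+1}),
\]
with gradients taken in $x$. There are $\binom{n+m+1}{m+2}\le s$ of them.

For an integer $c\ge0$, let $\cC_c$ be the cone of quadratics $p\in\re[x]_{\le2}$ that satisfy
\begin{equation}\label{cong}
t^{2c}p\equiv\sum_{j=0}^{m+1}\sigma_j\hat g_j+\sum_i\phi_i\psi_i\pmod{t^{2c+2N+1}}
\end{equation}
for some $\sigma_j,\phi_i\in\re[x,t]$ with
\begin{equation}\label{deg}
\sigma_j\mbox{ SOS},\qquad\deg_x\sigma_j\le2N-2,\qquad\deg_x(\phi_i\psi_i)\le2N.
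\end{equation}
The cone depends on $f$ through the $\psi_i$. Our relaxation is
\begin{equation}\label{sdp}
\sup\ \gamma\quad\mbox{s.t.}\quad f-\gamma\in\cC_c.
\end{equation}

The $\phi_i$, and the polynomials whose squares make up the $\sigma_j$, can be truncated at degree $2c+2N$ in $t$. So \eqref{sdp} is an SDP with $m+2$ Gram matrices, each of size
\[
(2c+2N+1)\binom{n+2m+2}{n}.
\]
Its total size is polynomial in $s$ and $c$. Each of its coefficients is an integer polynomial in the input, and is affine in each of $f,g_1,\ldots,g_m$ separately.

\begin{theorem}\label{main}
Let $f,g_1,\ldots,g_m$ be arbitrary real quadratics, and let $c\ge s^8$.
\begin{itemize}
\item[(a)] Every quadratic that is nonnegative on $S$ belongs to $\cC_c$.
\item[(b)] For $\gamma\in\re$, we have $f-\gamma\in\cC_c$ if and only if $\gamma\le f_{min}$.
\end{itemize}
Thus the optimal value of \eqref{sdp} is $f_{min}\in[-\infty,+\infty]$, and it is attained when finite. For $c=s^8$ the SDP has size $n^{O(m)}$.
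\end{theorem}

The ``only if'' part of (b) holds for every $c\ge0$, so \eqref{sdp} always gives a valid lower bound. Taking $\gamma=0$ gives an analogue of the S-lemma for $m$ constraints that needs no Slater condition.

\begin{cor}
For $c=s^8$, the implication
\[
g_1(x)\ge0,\ldots,g_m(x)\ge0\quad\Longrightarrow\quad f(x)\ge0
\]
holds on $\re^n$ if and only if the semidefinite system $f\in\cC_c$ is feasible. The choice $f=-1$ characterizes $S=\emptyset$.
\end{cor}

\subsection{The order of the original relaxation}

We recall the relaxation of \cite{Nie} for the problem
\begin{equation}\label{mixed}
f_{min}:=\inf f(x)\quad\mbox{s.t.}\quad h_i(x)=0\ \ (i\in[m_1]),\quad g_j(x)\ge0\ \ (j\in[m_2]).
\end{equation}
For $J\subseteq[m_2]$ with $m_1+|J|<n$, and for each integer $e$, it uses the polynomial
\[
\varphi_{J,e}=\prod_{j\notin J}g_j\cdot\sum_I{\det}_I\big[\nabla f,\ \nabla h_1,\ldots,\nabla h_{m_1},\ \nabla g_j\ (j\in J)\big].
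\]
The sum is over the maximal minors whose row indices add up to $e$. The relaxation of order $\ell$ minimizes $L(f)$ over the linear functionals $L$ on $\re[x]_{\le2\ell}$ with $L(1)=1$ and
\begin{equation}\label{jac}
\begin{aligned}
L(qPQ)&=0&&\mbox{if $q$ is an $h_i$ or a $\varphi_{J,e}$},\\
L(qP^2)&\ge0&&\mbox{if $q$ is $1$ or a product of distinct $g_j$},
\end{aligned}
\end{equation}
for all $P,Q$ of degree at most $\ell-\lceil\deg(q)/2\rceil$. Denote its value by $f^{jac}_\ell$. Nie proved that $f^{jac}_\ell=f_{min}$ for large $\ell$ if $f_{min}$ is attained and the following holds.

\begin{ass}\label{nonsing}
We have $m_1\le n$, and at most $n-m_1$ inequalities are active at any feasible point. Whenever $|J|\le n-m_1$, the gradients of $h_1,\ldots,h_{m_1}$ and $g_j$ $(j\in J)$ are linearly independent at every common complex zero of these polynomials.
\end{ass}

\begin{theorem}\label{order}
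Consider \eqref{mixed} with quadratic data, and put $m=m_1+m_2$.
\begin{itemize}
\item[(i)] Suppose that $B(f;h,g)^{hom}$ has full column rank at every nonzero $x\in\cpx^n$. This holds on a nonempty Zariski open set of data. If $f_{min}$ is attained, then $f^{jac}_\ell=f_{min}$ for all $\ell\ge2m+2$.
\item[(ii)] For every large odd $n$ there is an instance with $m=6$ such that $f^{jac}_\ell\le0$ for all $\ell<(n-5)/4$, while $f_{min}=1$.
\item[(iii)] For every large odd $n$ there is an instance with $m=n$ such that $f^{jac}_\ell\le0$ for all $\ell<2^{(n-5)/2}$, while $f_{min}=1$.
\end{itemize}
The instances in (ii) and (iii) satisfy Assumption~\ref{nonsing} and include a ball constraint.
\end{theorem}

By weak duality, the lower bounds also hold for the SOS dual of \eqref{jac}. Part (ii) shows that the original relaxation can need exponential size for fixed $m$, so it has to be modified to obtain Theorem~\ref{main}.

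\section{Proof of exactness and of the generic bound}\label{sec:proof}

We begin with four lemmas. The first explains the choice of the $q_j$. By Descartes' rule of signs, every square submatrix of $\big((i+1)^j\big)_{i,j\ge0}$ is nonsingular.

\begin{lem}\label{lem:diag}
Let $(a_{ij})$ be a $\nu\times k$ matrix whose square submatrices are all nonsingular, and let $Q_j=\sum_ia_{ij}z_i^2$. Delete any one row from
\[
\begin{bmatrix}\nabla Q_1\ \cdots\ \nabla Q_k\\ \diag(Q_1,\ldots,Q_k)\end{bmatrix}.
\]
The remaining matrix has rank $k$ at every nonzero $z\in\cpx^\nu$.
\end{lem}

\begin{proof}
Suppose $\lambda\ne0$ is in the kernel at $z\ne0$. Let $I$ and $J$ be the supports of $z$ and $\lambda$. All but at most one of the $|I|+|J|$ equations
\[
\sum_{j\in J}a_{ij}\lambda_j=0\quad(i\in I),\qquad\sum_{i\in I}a_{ij}z_i^2=0\quad(j\in J)
\]
hold. By the hypothesis on $(a_{ij})$, at most $|J|-1$ equations of the first kind and at most $|I|-1$ of the second kind can hold. This is a contradiction.
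\end{proof}

The next lemma says that over $\re(t)$ the deformed problem behaves like a generic one, whatever the original data are.

\begin{lem}\label{lem:ideal}
Let $\mathcal I$ be the ideal of $\re(t)[x]$ generated by the $\psi_i$.
\begin{itemize}
\item[(a)] The algebra $\re(t)[x]/\mathcal I$ is nonzero and is spanned by the monomials of degree at most $N-1$.
\item[(b)] The elements of $\mathcal I$ of degree at most $2N$ are spanned over $\re(t)$ by the products $x^\alpha\psi_i$ with $\deg_x(x^\alpha\psi_i)\le2N$.
\end{itemize}
\end{lem}

\begin{proof}
In $\hat B^{hom}$, divide the last column by $-t^2$ and the other columns by $t^{2s^2}$. The entries become polynomials in $x$ and $1/t$. At $1/t=0$ we get
\[
B(q_{m+1};q_1,\ldots,q_m,q_0)^{hom}.
\]
By Lemma~\ref{lem:diag}, this matrix has full column rank at every nonzero $x\in\cpx^n$. Its row degrees add up to $n+2(m+1)=n+N-1$. By Theorem~\ref{EN}, the Macaulay matrix of degree $N$ of its maximal minors has full row rank. Rank cannot increase under specialization. Hence the ideal of maximal minors of $\hat B^{hom}$ over $\re(t)$ contains all forms of degree $N$. Induction on the degree gives the spanning statement in (a).

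Homogenize the rows of $\hat B$ to their assigned degrees with a variable $x_0$, and let $\tilde{\mathcal I}$ be the ideal of maximal minors. We have just shown that $\tilde{\mathcal I}+\langle x_0\rangle$ vanishes only at the origin. So $\tilde{\mathcal I}$ has codimension at least $n$. By Theorem~\ref{EN}, its quotient ring is Cohen--Macaulay of dimension one. The element $x_0$ is a parameter of this ring, and is therefore not a zero divisor.

If $p\in\mathcal I$, then a power of $x_0$ times the homogenization of $p$ lies in $\tilde{\mathcal I}$. Hence the homogenization itself lies in $\tilde{\mathcal I}$. This shows that $1\notin\mathcal I$, and setting $x_0=1$ in a homogeneous representation gives (b).
\end{proof}

For real $t\ne0$, the deformed feasible set
\[
S_t=\{x\in\re^n:\ \hat g_j(x,t)\ge0,\ j\in[m+1]\}
\]
is compact. It might contain distant points that almost satisfy the original constraints. The next lemma shows that the exponent in \eqref{hat} is large enough to make such points harmless.

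\begin{lem}\label{lem:loj}
Let $p$ be a quadratic that is nonnegative on $S$. Then there is $t_0>0$ such that $p+t^{2N+2}>0$ on $S_t$ whenever $0<|t|<t_0$.
\end{lem}

\begin{proof}
With two independent parameters $\delta,\eps$, put
\[
E_0=1-\delta\|x\|^2,\qquad E_j=g_j+\eps q_j\quad(j\in[m]),\qquad E_{m+1}=-p-\delta^{N+1}+\eps q_{m+1}.
\]
For $\delta>0$, let $\eps(\delta)$ be the least real $\eps$ for which $E_0,\ldots,E_{m+1}\ge0$ has a real solution $x$. It exists because $q_j\ge1$ and $E_0\ge0$ defines a compact set. It is positive because $p\ge0$ on $S$.

Apply the Fritz John conditions to this minimization in $(x,\eps)$. We get $(\mu,\lambda)\ne0$ with
\[
\sum_j\lambda_j\nabla_xE_j=0,\qquad\lambda_jE_j=0\ \mbox{ for all }j,\qquad\mu=\sum_{j\ge1}\lambda_jq_j.
\]
The last equation forces $\lambda\ne0$. So for $\eps=\eps(\delta)$ the matrix
\[
X=\begin{bmatrix}\nabla_xE_0\ \cdots\ \nabla_xE_{m+1}\\ \diag(E_0,\ldots,E_{m+1})\end{bmatrix}
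\]
has a nonzero kernel at some $x\in\re^n$.

Homogenize the rows of $X$ to degrees one and two. Let $Y(\delta,\eps)$ be the Macaulay matrix of degree $N+1$ of its maximal minors, as forms in $x_0,\ldots,x_n$. For $\eps=\eps(\delta)$ these minors have a common zero with $x_0=1$. Hence $Y(\delta,\eps(\delta))$ does not have full row rank.

On the other hand, set $\delta=-1$, so that $E_0=q_0$. Divide the other columns of $X$ by $\eps$ and let $\eps\to\infty$. The limit is the matrix of Lemma~\ref{lem:diag} for the homogenizations of $q_0,\ldots,q_{m+1}$, with the row $\partial/\partial x_0$ deleted. Its row degrees add up to $n+2(m+2)=(n+1)+N$. By Theorem~\ref{EN}, $Y(-1,\eps)$ has full row rank for large $\eps$.

So some minor $R(\delta,\eps)$ of $Y$ that uses all rows is a nonzero polynomial, and $R(\delta,\eps(\delta))=0$ for all $\delta>0$. The matrix $Y$ has $\binom{n+N+1}{n}\le s$ rows. Its entries have degree at most $N+2<s$ in $\delta$. Thus $R$ has degree less than $s^2$ in $\delta$. Write
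\[
R=\eps^k\big(R_0(\delta)+\eps R_1(\delta,\eps)\big),\qquad R_0\ne0.
\]
Since $\eps(\delta)>0$, we have $R_0(\delta)=-\eps(\delta)R_1(\delta,\eps(\delta))$. If $\eps(\delta)\le\delta^{s^2}$ held along a sequence $\delta\to0^+$, then $R_0(\delta)=O(\delta^{s^2})$ along it. This is impossible because $\deg R_0<s^2$.

Hence $t^{2s^2}<\eps(t^2)$ for all small $t\ne0$. Take $\delta=t^2$, $\eps=t^{2s^2}$ and $x\in S_t$. Then $E_0,\ldots,E_m\ge0$ at $x$, so $E_{m+1}<0$ there. This gives $p(x)+t^{2N+2}>0$.
\end{proof}

Let $v$ be the valuation on an algebraic closure of $\re((t))$ with $v(t)=1$.

\begin{lem}\label{lem:local}
Let $K$ be a finite extension of $\re((t))$, and let $P,G_0,\ldots,G_r\in K$ with $G_0=1$. Suppose that each of these elements is zero or has $|v|\le a$. Suppose also that in every ordering of $K$, either $P>0$ or some $G_j<0$. Then
\[
P=\sum_{j=0}^r(w_{j1}^2+w_{j2}^2)G_j
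\]
for some $w_{jk}\in K$ with $v(w_{jk})\ge-3a$.
\end{lem}

\begin{proof}
First suppose that $-G_j=w^2G_k\ne0$ for some $j,k$ and some $w\in K$. Then $v(w)\ge-a$, and the identity
\[
P=G_j\Big(\frac{1+P/G_j}{2}\Big)^2+G_k\Big(w\,\frac{1-P/G_j}{2}\Big)^2
\]
proves the claim.

Now suppose that there is no such relation. Then $-1$ is not a square, so $K\cong\re((\pi))$. This field has two orderings, and an element that is positive in both is a square. No $G_j$ is negative in both orderings, and no two $G_j$ have opposite signs in both. Hence in one ordering all $G_j\ge0$, and there $P>0$. If $P>0$ in the other ordering too, take $j=0$. Otherwise take $j$ with $G_j<0$ in the other ordering. In both cases $P/G_j$ is positive in both orderings. So $P=w^2G_j$ with $v(w)\ge-a$.
\end{proof}

We can now prove the representation on which exactness rests. The number $r$ of inequalities does not affect the bound.

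\begin{theorem}\label{rep}
Let $P,G_1,\ldots,G_r\in\re[x,t]$ have degree at most two in $x$ and at most $2s^2$ in $t$, and put $G_0=1$. Suppose there is $t_0>0$ such that, for real $x$ and $t$,
\begin{equation}\label{hyp}
0<|t|<t_0,\quad G_1(x,t)\ge0,\ldots,G_r(x,t)\ge0\quad\Longrightarrow\quad P(x,t)>0.
\end{equation}
Then for every $c\ge s^8$ there are $\sigma_j,\phi_i\in\re[x,t]$ satisfying \eqref{deg} and
\[
t^{2c}P\equiv\sum_{j=0}^r\sigma_jG_j+\sum_i\phi_i\psi_i\pmod{t^{2c+2N+1}}.
\]
\end{theorem}

\begin{proof}
Put $F=\re((t))$ and $A=F[x]/\langle\psi_1,\psi_2,\ldots\rangle$. We construct a certificate in $A$ and bound its pole order at $t=0$.

\medskip\noindent{\bf Step 1: a common denominator.}
By Lemma~\ref{lem:ideal}(a), $A$ has a basis $\cB$ of monomials of degree at most $N-1$, with $1\in\cB$. In particular $\dim A\le s$. By Lemma~\ref{lem:ideal}(b), we can extend $\cB$ by products $x^\alpha\psi_i$ to a basis $\cB'$ of $F[x]_{\le2N}$.

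Each $\psi_i$ has degree at most $2s^2(m+1)+2\le s^2N\le s^3/2$ in $t$. Consider the $s\times s$ coefficient matrix of $\cB'$. Its determinant $\Delta\ne0$ and its cofactors are polynomials in $t$ of degree at most $s^4/2$. By Cramer's rule we get the following.
\begin{itemize}
\item[$(*)$] If $H\in\re[x,t]$ has degree at most two in $x$ and at most $2s^2$ in $t$, then multiplication by $\Delta H$ on $A$ has, in the basis $\cB$, a matrix with entries in $\re[t]_{\le s^4}$.
\end{itemize}
For $a\in A$, let $\pol(a)$ be the least integer $e\ge0$ such that multiplication by $t^ea$ has a matrix over $\re[[t]]$ in the basis $\cB$. Then
\[
\pol(ab)\le\pol(a)+\pol(b),\qquad\pol(a+b)\le\max\{\pol(a),\pol(b)\}.
\]
By $(*)$, the classes of $P$ and of the $G_j$ have $\pol\le s^4$.

\medskip\noindent{\bf Step 2: the reduced algebra.}
Let $\bar A=K_1\times\cdots\times K_b$ be the quotient of $A$ by its nilradical. Each $K_i$ is a finite extension of $F$.

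Let $H$ be $P$ or one of the $G_j$. By $(*)$, the characteristic polynomial of $\Delta H$ is monic with coefficients in $\re[t]_{\le s^5}$. So all its roots have $v\ge0$. The product of its nonzero roots is, up to sign, a nonzero coefficient, and so has $v\le s^5$. Hence each nonzero root has $0\le v\le s^5$. Since $0\le v(\Delta)\le s^4$, the image of $H$ in $K_i$ is zero or has $|v|\le s^5$.

In any ordering of $K_i$ we have $0<t^2<t_0^2$, because $t_0^2-t^2$ is a nonzero square in $F$. By Tarski's transfer principle, \eqref{hyp} holds over the real closure of that ordering. Applying it to the image of $x$, we see that the hypothesis of Lemma~\ref{lem:local} holds in every $K_i$, with $a=s^5$. Therefore
\begin{equation}\label{red}
P=\sum_{j,k}\bar w_{jk}^2G_j\quad\mbox{in }\bar A,
\end{equation}
where all components of all $\bar w_{jk}$ have $v\ge-3s^5$.

\medskip\noindent{\bf Step 3: lifting to $A$.}
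Choose a linear form $\xi$ with real coefficients that separates the finitely many common zeros of the $\psi_i$ over the algebraic closure of $F$. Put $\theta=\Delta\xi\in A$. By $(*)$, $\pol(\theta)=0$.

Let $\mu\in\re[t][T]$ be the monic squarefree part of the characteristic polynomial of $\theta$. Then $\bar A=F[\bar\theta]\cong F[T]/\langle\mu\rangle$. For large complex $t$, the roots of $\mu$ are eigenvalues of a matrix with entries $O(|t|^{s^4})$. So the discriminant of $\mu$, which is a nonzero polynomial in $t$, has degree at most $s^2\cdot s^4=s^6$.

The discriminant multiplies the integral closure of $\re[[t]]$ in $\bar A$ into $\re[[t]][\bar\theta]$; see the Appendix. Thus $t^{s^6+3s^5}\bar w_{jk}$ is a polynomial in $\bar\theta$ over $\re[[t]]$. Evaluating the same polynomial at $\theta$, we obtain lifts $w_{jk}\in A$ with
\[
\pol(w_{jk})\le s^6+3s^5\le2s^6.
\]

\medskip\noindent{\bf Step 4: the nilpotent error.}
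By \eqref{red}, the element
\[
z=t^{-2N-2}\Big(P-\sum_{j,k}w_{jk}^2G_j\Big)\in A
\]
is nilpotent, so $z^s=0$. It satisfies $\pol(z)\le2N+2+4s^6+s^4\le5s^6$. Put
\[
w_*=t^{N+1}\sum_{i=0}^{s-1}\binom{1/2}{i}z^i.
\]
Then $\pol(w_*)\le5s^7$ and $w_*^2=t^{2N+2}(1+z)$. Hence
\begin{equation}\label{inA}
P+t^{2N+2}=w_*^2+\sum_{j,k}w_{jk}^2G_j\quad\mbox{in }A.
\end{equation}

\medskip\noindent{\bf Step 5: returning to polynomials.}
Write $w_*$ and the $w_{jk}$ in the basis $\cB$. Since $1\in\cB$, their coordinates are entries of their multiplication matrices. So they become polynomials of degree at most $N-1$ in $x$, whose coefficients have poles of order at most $5s^7$.

The difference of the two sides of \eqref{inA} is now an element of $F[x]_{\le2N}$ with poles of order at most $10s^7$. It vanishes in $A$, so its expansion in $\cB'$ involves only the products $x^\alpha\psi_i$. By Cramer's rule, the coefficients of this expansion have poles of order at most $10s^7+s^4$.

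Since $s\ge7$, we have $c\ge5s^7$ and $2c\ge10s^7+s^4$. Multiplying by $t^{2c}$ therefore gives an identity
\[
t^{2c}P+t^{2c+2N+2}=(t^cw_*)^2+\sum_{j,k}(t^cw_{jk})^2G_j+\sum_i\phi_i\psi_i
\]
in which $t^cw_*$, $t^cw_{jk}$ and $\phi_i$ lie in $\re[[t]][x]$. Truncating them modulo $t^{2c+2N+1}$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $p$ be a quadratic that is nonnegative on $S$. By Lemma~\ref{lem:loj}, Theorem~\ref{rep} applies to $P=p+t^{2N+2}$ and $G_j=\hat g_j$. Since $t^{2c}P\equiv t^{2c}p$ modulo $t^{2c+2N+1}$, we get $p\in\cC_c$. This proves (a) and the ``if'' part of (b).

For the converse we may assume $S\ne\emptyset$. Each $u\in S$ lies in $S_t$ for small $t>0$. Let $x(t)$ minimize $\hat f(\cdot,t)$ on the compact set $S_t$. Then $f(x(t))\le\hat f(x(t),t)\le\hat f(u,t)$, and the right side tends to $f(u)$. Therefore
\begin{equation}\label{limsup}
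\limsup_{t\to0^+}f(x(t))\le f_{min}.
\end{equation}

Let $p\in\cC_c$. The two sides of \eqref{cong} differ by $t^{2c+2N+1}H(x,t)$, where $H$ is a polynomial with $\deg_xH\le2N$. By the Fritz John conditions, all $\psi_i$ vanish at $(x(t),t)$. So $p(x(t))\ge t^{2N+1}H(x(t),t)$. Since $\|x(t)\|\le1/t$, the right side is $O(t)$. Thus
\begin{equation}\label{liminf}
\liminf_{t\to0^+}p(x(t))\ge0\qquad\mbox{for all }p\in\cC_c.
\end{equation}
For $p=f-\gamma$, inequalities \eqref{limsup} and \eqref{liminf} give $\gamma\le f_{min}$.
\end{proof}

For generic data no deformation is needed. The only extra work is to recover the individual minors from their sums $\varphi_{J,e}$.

\begin{proof}[Proof of Theorem~\ref{order}(i)]
The rank condition is Zariski open by elimination theory, and Lemma~\ref{lem:diag} gives data that satisfy it.

Let $L$ satisfy \eqref{jac} with $\ell\ge2m+2$, and put
\[
\cK=\{P\in\re[x]_{\le\ell-1}:\ L(P^2)=0\}.
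\]
By the Cauchy--Schwarz inequality, $\cK$ is a subspace, and $L(PQ)=0$ if $P\in\cK$ and $\deg Q\le\ell$. Taking $Q=x_i^2P$ repeatedly shows that $\cK$ contains all multiples of its elements that have degree at most $\ell-1$. The $h_i$, the $\varphi_{J,e}$ and the maximal minors of $B(f;h,g)$ have degree at most $2m+1$. By \eqref{jac}, the $h_i$ and the $\varphi_{J,e}$ lie in $\cK$.

Fix $J$, and write $\varphi_{J,e}=\sum_I\chi_I$, where $\chi_I$ is the summand with row set $I$. We show that $\chi_I\in\cK$ by induction on $e$. Two different row sets with the same sum are incomparable. By the straightening law, $\chi_I\chi_{I'}$ is then a linear combination of products $\chi_U\chi_V$ in which $U$ has sum less than $e$. By induction $L(\chi_I\chi_{I'})=0$. Hence $L(\chi_I^2)=L(\chi_I\varphi_{J,e})=0$.

By \eqref{minor}, every maximal minor of $B(f;h,g)$ is some $\pm\chi_I$ or a multiple of some $h_i$. So all of them lie in $\cK$. The row degrees of $B(f;h,g)^{hom}$ add up to $n+2m$. By Theorem~\ref{EN}, each monomial of degree $2m+1$ is congruent modulo $\cK$ to a polynomial of degree at most $2m$.

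By Theorem~\ref{flat}, $L$ agrees on $\re[x]_{\le4m+2}$ with a probability measure supported where all $g_j\ge0$. Since $L(h_i^2)=0$, its support is feasible. Thus $L(f)\ge f_{min}$. Conversely, evaluation at a minimizer satisfies \eqref{jac}, by the Fritz John conditions.
\end{proof}

\section{Some variations}\label{sec:var}

\subsection{A moment version that locates minimizers}

Let $c=s^8$, and consider the following problem over linear functionals on $\re[x]_{\le2}$:
\begin{equation}\label{mom}
\min\ L(f)\quad\mbox{s.t.}\quad L(1)=1,\quad L(p)\ge0\ \mbox{ for all }p\in\cC_c.
\end{equation}
The last condition says that the feasible SDP $\inf\{L(p):p\in\cC_c\}$ is bounded. By Theorem~\ref{ram}, it can be written as a semidefinite system of polynomial size that is linear in $L$. So \eqref{mom} is also an SDP of size $n^{O(m)}$.

\begin{cor}
Suppose $S$ is compact and nonempty. Then the minimum of \eqref{mom} is $f_{min}$, and every optimal $L$ is a convex combination of evaluations at global minimizers of \eqref{qcqp}. If the minimizer is unique, it equals $(L(x_1),\ldots,L(x_n))$.
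\end{cor}

\begin{proof}
By Theorem~\ref{main}(a) and separation, every feasible $L$ lies in the convex hull of the evaluations at points of $S$. It remains to show that evaluation at some minimizer is feasible.

Apply Lemma~\ref{lem:loj} to $R-\|x\|^2$ with $R$ large. It shows that $x(t)$ stays bounded as $t\to0^+$. Let $u$ be a limit point. Then $u\in S$, and $u$ is a minimizer by \eqref{limsup}. By \eqref{liminf}, $p(u)\ge0$ for all $p\in\cC_c$.
\end{proof}

\subsection{A version for few active constraints}

For bounded problems, the exponent needs to depend only on the number of constraints active at the minimizers. Fix $k\le m$. Define $N$ and $s$ by \eqref{Ns} with $k$ in place of $m$, and use this $s$ in \eqref{hat}. For $J\subseteq[m]$ with $|J|=k$, define $\cC_c^J$ by \eqref{cong} and \eqref{deg}, keeping all the $\hat g_j$, but taking for the $\psi_i$ the maximal minors of $B(\hat f;(\hat g_j)_{j\in J},\hat g_{m+1})$. For $c=s^8$, the problem
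\begin{equation}\label{act}
\sup\ \gamma\quad\mbox{s.t.}\quad f-\gamma\in\cC_c^J\ \mbox{ for all $J$ with }|J|=k
\end{equation}
is one SDP of size $(nm)^{O(k)}$.

\begin{theorem}
Suppose that $g_1=R-\|x\|^2$, that $S\ne\emptyset$, and that at most $k$ constraints are active at each global minimizer. Then the optimal value of \eqref{act} is $f_{min}$.
\end{theorem}

\begin{proof}
Because of $\hat g_1$, the sets $S_t$ are uniformly bounded for small $t$. Their limit points as $t\to0$ lie in $S$. So if $\gamma<f_{min}$, then $f-\gamma>0$ on $S_t$ for small $t\ne0$. The proofs of Lemma~\ref{lem:ideal} and Theorem~\ref{rep} apply to each $J$, since they only require the indices of the $q_j$ involved to be distinct. Hence $\gamma$ is feasible for \eqref{act}.

Conversely, let $\gamma$ be feasible. By \eqref{limsup}, the points $x(t)$ converge along some sequence $t\to0^+$ to a global minimizer $u$. Choose $J$ to contain the constraints active at $u$. Far along the sequence, the $\hat g_j$ with $j\in[m]\setminus J$ are positive at $x(t)$. So their multipliers are zero, and the minors defining $\cC_c^J$ vanish at $(x(t),t)$. The proof of \eqref{liminf} now gives $f(u)\ge\gamma$.
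\end{proof}

\subsection{Polynomials in a fixed number of quadratics}

Let $Q=(Q_1,\ldots,Q_k)$ be a tuple of quadratics, and let $P_0,\ldots,P_r$ be polynomials of degree at most $d$ in $k$ variables. Consider
\begin{equation}\label{comp}
\inf\ P_0(Q(x))\quad\mbox{s.t.}\quad P_1(Q(x))\ge0,\ldots,P_r(Q(x))\ge0.
\end{equation}
This is the optimization version of the setting of \cite{GP}. The reduction below produces a feasible set that is singular everywhere, so it relies on the absence of hypotheses in Theorem~\ref{main}.

\begin{cor}
For fixed $k$ and $r$, the infimum \eqref{comp} is the optimal value of an explicit SDP of size polynomial in $n$ and $d$.
\end{cor}

\begin{proof}
Introduce variables $y,b\in\re^k$, $a\in\re$, and $u_\alpha$ for the multi-indices with $0<|\alpha|\le d$. Put $u_0=1$, and let $e_i$ be the $i$-th unit vector. Impose
\begin{gather*}
y_i=Q_i(x),\qquad a=\sum_{|\alpha|<d}u_\alpha^2,\qquad
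b_i=y_ia-2\sum_{|\alpha|<d}u_\alpha u_{\alpha+e_i},\\
\sum_{i=1}^k\Big(y_ib_i+\sum_{|\alpha|<d}u_{\alpha+e_i}^2\Big)\le0.
\end{gather*}
Given the equations, the left side of the inequality is $\sum_{i,\alpha}(u_{\alpha+e_i}-y_iu_\alpha)^2$. So the inequality holds exactly when $u_\alpha=y^\alpha$ for all $\alpha$. Each $P_j(Q(x))$ is then an affine function of $u$. We obtain an instance of \eqref{qcqp} with $4k+r+3$ inequalities and $n+2k+\binom{k+d}{k}$ variables, and Theorem~\ref{main} applies.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows how the variable $t$ replaces a missing Lagrange multiplier.

\begin{exm}
Minimize $x\in\re$ subject to $-x^2\ge0$. The minimum is $0$. There is no identity $x=\sigma_0-\sigma_1x^2$ with SOS polynomials $\sigma_j\in\re[x]$, since the right side would vanish to second order at $0$. Here $N=5$ and $s=11$. Already for $c=6$ we have
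\[
t^{12}x\equiv\tfrac12(x+t^{12})^2+\tfrac12\hat g_1\pmod{t^{23}}.
\]
So \eqref{sdp} attains the value $0$. In effect it uses the infinite multiplier $1/(2t^{12})$. \qed
\end{exm}

We turn to the lower bounds in Theorem~\ref{order}. Both use many curves of critical points, with different critical values, whose other coordinates approach each other very fast at infinity. Chains of equations with such fast decay are classical in lower bounds for the Nullstellensatz; see \cite{GV}. The next lemma turns this configuration into a feasible functional.

\begin{lem}\label{lem:curves}
Consider $k$ curves in $\re^n$ of the form
\begin{equation}\label{curves}
\tau\mapsto\big(\xi(\tau),\ \tau^k\omega_i,\ i\big),\qquad\tau\ne0,\quad i\in[k].
\end{equation}
Here the $\omega_i$ are constant vectors, and $\xi$ is a vector of Laurent polynomials, independent of $i$, with at most simple poles at $0$. If $2\ell<k$, there is a linear functional $L$ on $\re[x]_{\le2\ell}$ such that:
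\begin{itemize}
\item[(a)] $L(1)=1$ and $L(x_n)\le0$;
\item[(b)] $L(P)=0$ whenever $P$ vanishes on all the curves;
\item[(c)] $L(P^2)\ge0$ whenever $\deg P\le\ell$;
\item[(d)] for all large $R$, $L((R-\|x\|^2)P^2)\ge0$ whenever $\deg P\le\ell-1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Z$ be the vanishing ideal of the union of the curves. For $P\in\re[x]_{\le2\ell}$, expand
\[
P(\xi(\tau),0,z)=\sum_jP_j(z)\tau^j,\qquad\mbox{and put}\qquad L_\tau(P)=\sum_{j\le0}P_j(-k)\tau^j.
\]
The difference $P(\xi(\tau),\tau^k\omega_i,i)-P(\xi(\tau),0,i)$ has order at least $k-(2\ell-1)>0$ in $\tau$. So if $P\in Z$ and $j\le0$, then $P_j$ vanishes at $1,\ldots,k$. Since $\deg P_j\le2\ell<k$, it follows that $P_j=0$. Thus $L_\tau$ satisfies (b). Moreover, $L_\tau$ differs from evaluation at the real point $(\xi(\tau),0,-k)$ by a functional of norm $O(\tau)$ as $\tau\to0^+$.

Let $L'$ be an average of evaluations at finitely many points of the curves. Choose enough points that $L'(P^2)$ is positive definite on $\re[x]_{\le\ell}$ modulo $Z$. Put $L=(L'+L_\tau)/2$. Then (b) holds. So does (a), since $L'(x_n)\le k$ and $L_\tau(x_n)=-k$.

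By (b), the form $L(P^2)$ is well defined modulo $Z$. On a fixed complement of $Z\cap\re[x]_{\le\ell}$, the form $L_\tau(P^2)$ is a square plus a form of norm $O(\tau)$. So for small $\tau>0$, $L(P^2)$ is positive definite modulo $Z$. Fix such a $\tau$. This gives (c). The form $L(\|x\|^2P^2)$ on $\re[x]_{\le\ell-1}$ is also well defined modulo $Z$, so it is bounded by a multiple of $L(P^2)$. This gives (d).
\end{proof}

\begin{cor}\label{cor:lower}
Let $h_1,\ldots,h_{m_1}$, with $m_1<n$, have linearly independent gradients on their complex zero set $V$. Suppose that $f=x_n$ is at least $1$ on $V\cap\re^n$, and that the curves \eqref{curves} consist of critical points of $f$ on $V$. Then for a suitable $R$, problem \eqref{mixed} with the single inequality $R-\|x\|^2\ge0$ satisfies Assumption~\ref{nonsing}, has $f_{min}=1$, and has $f^{jac}_\ell\le0$ whenever $2\ell<k$.
\end{cor}

\begin{proof}
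Take $L$ from Lemma~\ref{lem:curves} for the largest $\ell$ with $2\ell<k$. Choose $R$ so large that (d) holds and the ball meets the first curve. Then $f_{min}=1$. We may also choose $R$ different from the finitely many critical values of $x_1^2+\cdots+x_n^2$ on the smooth variety $V$. Then Assumption~\ref{nonsing} holds.

On the curves, $\nabla f$ is a linear combination of the $\nabla h_i$. So all $\varphi_{J,e}$ vanish there. Hence $L$, and its restrictions to lower degrees, satisfy \eqref{jac}.
\end{proof}

By property (b), these lower bounds remain valid if one uses all maximal minors, or any other equations in $x$ that vanish on the critical points of $f$ on $V$.

\begin{exm}[six constraints]
Take the $n=2k+5$ variables
\[
\rho,\ \tau,\ a_1,a_2,a_3,\ u_1,\ldots,u_{k-1},\ w_1,\ldots,w_k,\ z,
\]
and abbreviate $u_0=1$ and $u_k=w_1+\cdots+w_k$. Minimize $z$ subject to the five equations
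\begin{gather*}
\rho\tau=1,\qquad a_1=\sum_{j=0}^{k-1}u_j^2,\qquad a_2=\tau a_1-2\sum_{j=0}^{k-1}u_ju_{j+1},\qquad a_3=\sum_{i=1}^kw_i^2,\\
\sum_{j=1}^ku_j^2+\tau a_2+\sum_{i=1}^kiw_i^2-za_3=0.
\end{gather*}
The first four have independent gradients and define a graph over the points $(\tau,u,w,z)$ with $\tau\ne0$. On this graph the fifth equation reads
\[
H:=\sum_{j=0}^{k-1}r_j^2+\sum_{i=1}^k(i-z)w_i^2=0,\qquad r_j=u_{j+1}-\tau u_j.
\]
If all $r_j=0$, then $w_1+\cdots+w_k=\tau^k\ne0$. A real solution with $z<1$ would have $r=0$ and $w=0$, so there is none.

To check nonsingularity, regard $H$ as a quadratic form in $(u_0,\ldots,u_{k-1},w)$. For $\tau\ne0$, the $r_j$ and $w_i$ are linear coordinates on this space. Suppose that $H$ and its derivatives in $u_1,\ldots,u_{k-1},w$ vanish at a complex point with $u_0=1$. By Euler's identity, the derivative in $u_0$ vanishes too. Hence $r=0$ and $(i-z)w_i=0$ for all $i$. So for some $i\in[k]$,
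\begin{equation}\label{crit}
u_j=\tau^j,\qquad w=\tau^ke_i,\qquad z=i.
\end{equation}
At these points $\partial H/\partial z=-\tau^{2k}\ne0$. Therefore the five gradients are independent at every complex solution.

At the points \eqref{crit}, all other derivatives of $H$ vanish, including the one in $\tau$. So these points are critical for $z$. On them
\[
\rho=\tau^{-1},\qquad a_1=\sum_{j=0}^{k-1}\tau^{2j},\qquad a_2=-\tau a_1,\qquad a_3=\tau^{2k},
\]
independently of $i$. They thus form curves as in \eqref{curves}. Since $k/2=(n-5)/4$, Corollary~\ref{cor:lower} proves Theorem~\ref{order}(ii). \qed
\end{exm}

\begin{exm}[exponential order]
Take the $n=2e+3$ variables $\rho,\tau_0,\ldots,\tau_e,w_1,\ldots,w_e,z$. Minimize $z$ subject to the $n-1$ equations
\begin{gather*}
\rho\tau_0=1,\qquad\tau_e(z-1)=\sum_{j=1}^e2^{j-1}w_j,\\
\tau_j=\tau_{j-1}^2,\qquad w_j(w_j-\tau_e)=0\qquad(j\in[e]).
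\end{gather*}
Put $k=2^e$ and $\tau=\tau_0$. The solutions form $k$ curves as in \eqref{curves}, where $\omega_i\in\{0,1\}^e$ is the binary expansion of $i-1$. After reordering the equations, their Jacobian in the variables other than $\tau_0$ is triangular. Its diagonal entries are among $1,\tau_0,\pm\tau_e$, so it is nonsingular at every complex solution.

The objective is constant on each curve, with value at least $1$. So all solutions are critical points. Since $k/2=2^{(n-5)/2}$, Corollary~\ref{cor:lower} proves Theorem~\ref{order}(iii). \qed
\end{exm}

\section{Some conclusions and discussions}\label{sec:end}

For every fixed number of quadratic constraints, one explicit SDP of polynomial size computes the infimum of every instance. Singular feasible sets and unattained infima need no separate treatment. The order in $x$ stays at $2m+3$, and the whole cost of degeneracy is paid in the degree of the single variable $t$. Theorem~\ref{order}(ii) shows that paying it in the degree of $x$, as the original hierarchy does, can lead to exponential size.

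This is a statement about exact convex formulations, and we do not propose \eqref{sdp} as a numerical method. The bound $c=s^8$ is very large, and we have not tried to optimize it. We also do not claim that the ordinary conic dual of \eqref{sdp} has the same value, which is why \eqref{mom} uses an extended dual. It would be useful to know the least $c$ that works, and whether there is an exact formulation of polynomial size that is strictly feasible on both sides.

Two questions about the original relaxation remain. First, we do not know the least $m$ for which its worst-case order is unbounded in $n$. Second, the constraints in our examples are nonsingular but become nearly singular far from the origin. We do not know whether the order is bounded in terms of $m$ when the constraints are generic and the objective is arbitrary.

\appendix
\section{Some facts from algebra and optimization}

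The following is a consequence of the exactness of the Eagon--Northcott complex; see \cite[Section~A2.6]{Eis}.

\begin{theorem}\label{EN}
Let $X$ be a $(\nu+k-1)\times k$ matrix over a polynomial ring over a field, whose $i$-th row consists of forms of degree $d_i\ge1$. Suppose that the ideal of its maximal minors has codimension at least $\nu$. Then the codimension is $\nu$ and the quotient ring is Cohen--Macaulay. If the ring has exactly $\nu$ variables, then the ideal contains all forms of degree greater than $\sum_id_i-\nu$.
\end{theorem}

For the last assertion, note that all modules in the complex are generated in degrees at most $\sum_id_i$. So the Hilbert series of the quotient is a polynomial of at most that degree divided by $(1-T)^\nu$. With $\nu$ variables, the codimension hypothesis says that $X$ has rank $k$ at every nonzero point over the algebraic closure.

Row sets of maximal minors are partially ordered by comparing their increasingly sorted entries. The \emph{straightening law} \cite[Chapter~4]{BV} says that if $I$ and $I'$ are incomparable, then $\det_I\cdot\det_{I'}$ is an integer combination of products $\det_U\cdot\det_V$ with $U<I$ and $U<I'$.

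A finite extension of $\re((t))$ is isomorphic to $\re((\pi))$ or $\cpx((\pi))$, and its integral elements over $\re[[t]]$ are those with $v\ge0$ \cite[Chapter~II]{Ser}. In $\re((\pi))$, every nonzero element is a square times one of $\pm1,\pm\pi$, and the two orderings are given by the sign of $\pi$. If $\mu\in\re[[t]][T]$ is monic and separable, then its discriminant multiplies every integral element of $\re((t))[T]/\langle\mu\rangle$ into $\re[[t]][T]/\langle\mu\rangle$. This follows by applying Cramer's rule to the traces of the element times the powers of $T$.

\emph{Tarski's transfer principle} says that a first-order statement with real coefficients that holds over $\re$ holds over every real closed extension of $\re$ \cite[Chapter~2]{BPR}.

The \emph{Fritz John conditions} say that at a local minimizer of $f$ subject to constraints $p_j\ge0$ or $p_j=0$, there is $(\lambda_0,\lambda)\ne0$ with $\lambda_0\nabla f=\sum_j\lambda_j\nabla p_j$ and $\lambda_jp_j=0$ for all $j$.

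\begin{theorem}[Curto and Fialkow; see \cite{Lau}]\label{flat}
Let $g_j$ be quadratics, and let $L$ be a linear functional on $\re[x]_{\le2k+2}$ with $L(1)=1$. Suppose that $L(P^2)\ge0$ for $\deg P\le k+1$, and that $L(g_jP^2)\ge0$ for $\deg P\le k$. If the form $L(P^2)$ has the same rank on $\re[x]_{\le k+1}$ as on $\re[x]_{\le k}$, then $L$ is integration against a finitely supported probability measure on $\{x:\ g_j(x)\ge0\mbox{ for all }j\}$.
\end{theorem}

\begin{theorem}[Ramana \cite{Ram}]\label{ram}
Every SDP $\sup\{b^Tz:\ \sum_iz_iA_i\preceq A_0\}$ has an explicit extended dual SDP of polynomial size, in whose constraints $b$ appears only as a right hand side. If the given SDP is feasible, then it is bounded if and only if the extended dual is feasible.
\end{theorem}

\end{document}
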